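# One Cluster Position Is Within a Factor of Two of Optimal for Every Conjugate Gradient Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaled spectral preconditioner moves selected eigenvalues of a symmetric positive-definite matrix to a common position θ. For a budget of $L$ conjugate gradient (CG) iterations, each of the $L$ Ritz values of deflated CG is known to be an optimal position. We ask what is lost when the budget is not known in advance. We prove that one of these Ritz values keeps the error in energy norm within a factor of 2 of the optimum at every earlier iteration. Consequently, a single θ is within that factor for all budgets, whatever the dimension and the spectrum. The constant cannot be reduced below the golden ratio. For a random position, the best constant in mean square is exactly $\sqrt2$. These results extend to limited-memory preconditioners built from arbitrary subspaces. The choice of eigenvectors behaves differently: with $m$ times the rank, serving all budgets up to $L$ multiplies the iteration count by about $L^{1/m}$, and this is sharp.

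## 1. Introduction

We are concerned with symmetric positive-definite (SPD) systems on which the CG method [10] is stopped before convergence. Spectral and limited-memory preconditioners [7, 9] accelerate the iteration by gathering a few eigenvalues at one point θ. They are close relatives of deflation [15], whose error in energy norm is a lower bound for theirs; see [12, 4].

Diouane, Gürol, Mouhtal and Orban [4] determined the best spectral preconditioner for a prescribed budget $L$. Once the eigenvectors are selected, preconditioned CG (PCG) attains the error of deflated CG at iteration $L$ if θ is any root of the $L$-th residual polynomial of deflated CG. This leaves $L$ candidates, which move when $L$ changes and may perform very differently if the run ends early.

The known comparisons with deflation that hold throughout the run lose an iteration or contain an additive term. For a mid-range θ, the PCG error at iteration $\ell$ is bounded by the deflated error at iteration $\ell-1$ [4, Theorem 4.2]. For θ equal to the smallest eigenvalue, the bound involves the initial error along the selected eigenvectors [4, Theorem 4.7]. The delayed comparison was extended to perturbed matrices in [5], and the influence of θ on rounding errors is studied in [6]. None of these results bounds the ratio of the two errors at the same iteration. For the rules proposed in [4], that ratio can be infinite (Section 4.3).

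Our objective is to determine the cost of not knowing the budget. The main result is that there is always one θ for which

$$
\text{deflated CG error}\ \le\ \text{PCG error}\ \le\ 2\times\text{deflated CG error}
$$

at every iteration. To our knowledge, no such bound was known with any universal constant. It follows from a property of nested subspaces that also gives an inequality for eigenvectors of tridiagonal matrices.

Section 2 recalls the error formulas. Section 3 contains the main result, and Section 4 explains how to select θ. Section 5 treats the selection of eigenvectors. Section 6 gives examples and lower bounds, and Section 7 concludes. Proofs are collected in Appendix A, and general subspaces are treated in Appendix B.

## Notation

The SPD matrix $A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $S=[s_1\cdots s_n]$. The solution of $Ax=b$ is $x^*$, the initial guess is $x_0$, and $\|x\|_A^2=x^\top Ax$. We set $\eta_i=s_i^\top(b-Ax_0)$ and $\zeta_i=\eta_i^2/\lambda_i$. The set $\mathbb P_\ell(0)$ consists of the polynomials $p$ of degree at most $\ell$ with $p(0)=1$, and $\delta_t$ is the unit mass at $t$. Arithmetic is exact throughout.

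## 2. Background

### 2.1. Spectral preconditioning and deflation

Let $F=I+SDS^\top$ be SPD, with $D=\operatorname{diag}(d_i)$. By [4, Theorem 3.1], the PCG iterates satisfy

$$
\|x^*-\hat x_\ell(F)\|_A^2=\min_{p\in\mathbb P_\ell(0)}\sum_{i=1}^n\zeta_i\,p\big((1+d_i)\lambda_i\big)^2. \tag{2.1}
$$

For an index set $\pi$ and $\theta>0$, the scaled spectral preconditioner is $F_\theta=I+\sum_{i\in\pi}(\theta/\lambda_i-1)s_is_i^\top$. Define

$$
\nu=\sum_{i\notin\pi}\zeta_i\delta_{\lambda_i},\qquad w=\sum_{i\in\pi}\zeta_i .
$$

We compare three quantities for $\ell\ge1$:

$$
\begin{aligned}
\varepsilon_\ell^2&=\min_{p\in\mathbb P_\ell(0)}\int p^2\,d\nu,\\
\hat\varepsilon_\ell(\theta)^2&=\min_{p\in\mathbb P_\ell(0)}\Big\{w\,p(\theta)^2+\int p^2\,d\nu\Big\},\\
\bar\varepsilon_\ell(\theta)^2&=\min_{p\in\mathbb P_\ell(0),\ p(\theta)=0}\int p^2\,d\nu .
\end{aligned}\tag{2.2}
$$

The first is the squared error of deflated CG [4, Theorem 4.1]. By (2.1), the second is the squared error of PCG with $F_\theta$. The third does not depend on $w$, and

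$$
\varepsilon_\ell\le\hat\varepsilon_\ell(\theta)\le\bar\varepsilon_\ell(\theta). \tag{2.3}
$$

By (2.1), no choice of the entries $d_i$, $i\in\pi$, gives an error below $\varepsilon_\ell$.

If $x_0$ is first corrected so that $w=0$, PCG coincides with deflated CG for every θ; see [16]. Like [4], we study PCG from a general $x_0$.

### 2.2. Optimal positions for a fixed budget

Let $N$ be the number of points in the support of ν. If $N=0$, every θ gives the solution in one iteration, so we assume $N\ge1$. For $0\le\ell\le N$, let $p_\ell$ be the minimizer defining $\varepsilon_\ell$, with $p_0=1$ and $\varepsilon_0^2=\int d\nu$.

We use the following classical facts [10, 11]. For $1\le L\le N$, the polynomial $p_L$ has $L$ distinct positive roots $t_1,\dots,t_L$, the Ritz values. They are the nodes of the Gauss rule for the measure $\lambda\,d\nu(\lambda)$. This rule has positive weights $\gamma_j$ and is exact up to degree $2L-1$. When $L=N$, the roots form the support of ν.

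Each root satisfies $\bar\varepsilon_L(t_j)=\varepsilon_L$, so each is optimal for the budget $L$ [4, Theorem 3.3]. The next lemma is a standard consequence of Gauss quadrature.

**Lemma 2.1.** *Let $\nu_L=\sum_{j=1}^L(\gamma_j/t_j)\delta_{t_j}$. For every $p\in\mathbb P_L(0)$,*

$$
\int p^2\,d\nu=\varepsilon_L^2+\int p^2\,d\nu_L .
$$

## 3. A cluster position for all budgets

### 3.1. A property of nested subspaces

Let $B$ be a symmetric operator on a finite-dimensional Euclidean space. We call a nonzero subspace $V$ *almost invariant* if $\dim(V+BV)\le\dim V+1$. We call $\xi\in\mathbb R$ *admissible for $V$* if some nonzero $f\in V$ satisfies

$$
\|(B-\xi)f\|\le2\operatorname{dist}\big((B-\xi)f,\,V\big). \tag{3.1}
$$

For a unit vector $f$, set $\tau(f)=\langle Bf,f\rangle$ and $\sigma(f)=\|(B-\tau(f))f\|$, and define

$$
J(f)=\big[\tau(f)-\sqrt3\,\sigma(f),\ \tau(f)+\sqrt3\,\sigma(f)\big].
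$$

This is the classical residual inclusion interval [14], widened by $\sqrt3$. The following lemma is the central step.

**Lemma 3.1.** *Let $V$ be almost invariant and let $v\in V$ be a unit vector. Suppose that no unit vector $f\in V$ has $J(f)\subsetneq J(v)$. Then every point of $J(v)$ is admissible for $V$.*

Its proof borders the compression of $B$ so as to prescribe one eigenvalue, as is done for Gauss–Radau rules [8] and Lehmann intervals [14]. The idea of following an inclusion interval as the subspace grows is suggested by Paige's persistence theorem [13].

**Theorem 3.2.** *Let $V_1\subset\dots\subset V_L$ be almost invariant. Then some $\xi\in\mathbb R$ is admissible for all of them. The statement is false if the constant 2 in (3.1) is replaced by a smaller one.*

**Corollary 3.3.** *Every unreduced symmetric tridiagonal matrix of order $n$ has an eigenvector $y$ such that*

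$$
y_{j+1}^2\le3\,(y_1^2+\dots+y_j^2),\qquad j=1,\dots,n-1 .
$$

The limiting behavior of such ratios for infinite Jacobi matrices is the subject of the Nevai condition [1]. Corollary 3.3 concerns a single eigenvector, but it holds at every index and needs no bound on the matrix entries.

### 3.2. The main result

We apply Theorem 3.2 to multiplication by $1/\lambda$, acting on the polynomials that vanish at zero.

**Theorem 3.4.** *Let $1\le L\le N$. One of the roots θ of $p_L$, depending only on ν and $L$, satisfies*

$$
\hat\varepsilon_\ell(\theta)^2\le\bar\varepsilon_\ell(\theta)^2\le4\varepsilon_\ell^2-3\varepsilon_L^2,\qquad \ell=1,\dots,L. \tag{3.2}
$$

*In particular, some unselected eigenvalue $\theta=\lambda_i$, $i\notin\pi$, satisfies*

$$
\varepsilon_\ell\le\|x^*-\hat x_\ell(F_\theta)\|_A\le2\,\varepsilon_\ell\qquad\text{for all }\ell\ge1. \tag{3.3}
$$

The root in (3.2) is exactly optimal at iteration $L$, so protection against an earlier stop costs nothing at the planned budget. The bound holds for every $w$, however large.

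Estimate (3.3) complements the delayed bound of [4]. That bound is the stronger one when deflated CG converges slowly. Estimate (3.3) is the stronger one at iterations where the error drops sharply.

For a distribution of right-hand sides, θ can be fixed before $b$ is drawn.

**Corollary 3.5.** *Let $A$, $x_0$ and π be fixed, and let $b$ be random with finite second moments. There is a deterministic $\theta>0$ such that, for all $\ell\ge1$,*

$$
\mathbb E\,\|x^*-\hat x_\ell(F_\theta)\|_A^2\le4\min_{p\in\mathbb P_\ell(0)}\mathbb E\int p^2\,d\nu .
$$

The minimum on the right is the best mean-square error of a deflated polynomial method whose coefficients do not depend on $b$.

## 4. On the choice of the root

### 4.1. θ from the CG coefficients

Set

$$
\Delta_j=\varepsilon_{j-1}^2-\varepsilon_j^2,\qquad K_\ell(\theta)=\sum_{j=1}^\ell\frac{\big(p_{j-1}(\theta)-p_j(\theta)\big)^2}{\Delta_j}.
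$$

The next identity is a form of Uvarov's formula for adding a point mass to a measure [17].

**Proposition 4.1.** *For $1\le\ell\le N$, $\theta>0$ and $w>0$,*

$$
\hat\varepsilon_\ell(\theta)^2=\varepsilon_\ell^2+\frac{p_\ell(\theta)^2}{1/w+K_\ell(\theta)},\qquad
\bar\varepsilon_\ell(\theta)^2=\varepsilon_\ell^2+\frac{p_\ell(\theta)^2}{K_\ell(\theta)} .
$$

Hence $\hat\varepsilon_\ell(\theta)\to\bar\varepsilon_\ell(\theta)$ as $w\to\infty$. Moreover, a root θ of $p_L$ satisfies (3.2) exactly when

$$
p_\ell(\theta)^2\le3K_\ell(\theta)\,(\Delta_{\ell+1}+\dots+\Delta_L),\qquad \ell=1,\dots,L-1. \tag{4.1}
$$

Each $\Delta_j$ is a CG step length times a squared residual norm [10], and $p_\ell(\theta)$ follows from the CG recurrences. Given $L$ steps of deflated CG and their Ritz values, testing (4.1) for all roots takes $O(L^2)$ scalar operations. The solution $x^*$ is not needed.

### 4.2. θ as a random root

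**Theorem 4.2.** *Let $1\le L\le N$, and choose $\theta=t_j$ with probability proportional to $\gamma_jt_j$. Then*

$$
\mathbb E\,\hat\varepsilon_\ell(\theta)^2\le2\varepsilon_\ell^2-\varepsilon_L^2,\qquad \ell=1,\dots,L .
$$

For $L=N$, this rule draws an unselected eigenvalue $\lambda_i$ with probability proportional to $\lambda_i\eta_i^2$. It gives $\mathbb E\,\hat\varepsilon_\ell(\theta)^2\le2\varepsilon_\ell^2$ for all $\ell\ge1$. The argument resembles squared-length sampling in low-rank approximation [2]. It does not imply Theorem 3.4, because the roots that are good at one iteration may be bad at another.

### 4.3. θ from less information

Both rules use $L$ steps of deflated CG to control $L$ iterations. This amount of information is needed.

First suppose that θ depends only on $A$ and π, and that the unselected eigenvalues are not all equal. Take $w>0$ and concentrate ν at an eigenvalue different from θ. Then $\hat\varepsilon_1(\theta)>0=\varepsilon_1$. This covers the choices in [4] that are defined from eigenvalues.

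Next suppose that θ is a function of the coefficients of the first $L$ steps. Let the unselected block of $A$ be an unreduced tridiagonal matrix of order $L+1$, with the first coordinate vector as initial residual. The first $L$ steps do not depend on the last diagonal entry. Two values of that entry give disjoint spectra, by strict interlacing with the leading block. For one of them, θ is therefore not an eigenvalue, and $\hat\varepsilon_{L+1}(\theta)>0=\varepsilon_{L+1}$ whenever $w>0$. With $L=1$, this covers the choice $\theta_1$ of [4].

## 5. On the choice of the eigenvectors

The optimal set π also depends on the budget. Write $\varepsilon_\ell[\pi]$ to display the dependence on π, and let

$$
\mathcal E_k(\ell)=\min_{|\pi|\le k}\varepsilon_\ell[\pi].
$$

This is the least error at iteration $\ell$ over all preconditioners in (2.1) with $\operatorname{rank}D\le k$ [4, Theorem 3.3]. We allow a preconditioner that ignores the budget to have $m$ times the rank and to use $c$ times as many iterations.

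**Theorem 5.1.** *Let $k,m\ge1$ and $c\ge2$ be integers.*

1. *For every system, there is a scaled spectral preconditioner $F_\theta$ with $|\pi|\le mk$ such that*
$$
\|x^*-\hat x_{c\ell}(F_\theta)\|_A\le2\,\mathcal E_k(\ell)\qquad\text{for all }1\le\ell\le c^m .
$$
2. *Let $c>(m+1)k$ and $C>0$. There is a system for which every $F$ in (2.1) with $\operatorname{rank}D\le mk$ satisfies*
$$
\|x^*-\hat x_{c\ell}(F)\|_A>C\,\mathcal E_k(\ell)\qquad\text{for some }1\le\ell\le2c^m .
$$

For fixed $k$ and $m$ and large $L$, the smallest factor $c$ that serves all budgets up to $L$ thus lies between $(L/2)^{1/m}$ and $L^{1/m}$, up to rounding. Part 1 combines Theorem 3.4 with the familiar device of geometrically spaced budgets.

## 6. Examples and lower bounds

For $a,h\in(0,1)$, consider

$$
\nu=\tfrac a2\,\delta_{1-h}+(1-a)\,\delta_1+\tfrac a2\,\delta_{1+h}. \tag{6.1}
$$

All three eigenvalues are optimal positions for the budget $L=3$. Table 1 shows their behavior at the earlier iterations.

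| θ | $\ell=1$ | $\ell=2$ |
|---|---|---|
| $1\pm h$ | $1+1/a$ | $2/(1+a)$ |
| $1$ | $1$ | $1/(1-a)$ |

*Table 1. Limit of $\bar\varepsilon_\ell(\theta)^2/\varepsilon_\ell^2$ as $h\to0$ for the measure (6.1).*

The extreme roots are arbitrarily bad as $a\to0$, and the middle root is arbitrarily bad as $a\to1$. The choice among the optimal roots therefore matters even when the deflated matrix is very well conditioned. Balancing the two effects gives a lower bound.

**Proposition 6.1.** *Let $\varphi=(1+\sqrt5)/2$.*

1. *For every $C<\varphi$, there are a system of order 4 and a set π of size 1 for which no θ satisfies $\hat\varepsilon_\ell(\theta)\le C\varepsilon_\ell$ for all $\ell\ge1$.*
2. *For every $C<\sqrt2$, there are a system of order 3 and a set π of size 1 for which no random θ satisfies $\mathbb E\,\hat\varepsilon_\ell(\theta)^2\le C^2\varepsilon_\ell^2$ for all $\ell\ge1$.*

## 7. Conclusion and perspectives

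Not knowing the iteration budget costs at most a factor of 2 in the error as far as the cluster position is concerned. For a random position, the worst-case cost is exactly $\sqrt2$ in mean square. For the selected eigenvectors, no constant factor suffices, and Theorem 5.1 gives the trade-off between rank and iterations.

We have not determined the best deterministic constant, which lies in $[\varphi,2]$. The constant 2 is sharp in Theorem 3.2, so an improvement must use more about Krylov spaces than nestedness and almost invariance.

Like the optimum of [4], the position in Theorem 3.4 is computed from deflated CG on the system itself. We make no claim about its performance when it is reused on nearby systems, or in floating-point arithmetic.

## Appendix A. Proofs

**Proof of Lemma 2.1.** The function $(p^2-1)/\lambda$ is a polynomial of degree at most $2L-1$. The Gauss rule therefore gives $\int(p^2-1)\,d\nu=\int(p^2-1)\,d\nu_L$. Hence $\int p^2d\nu-\int p^2d\nu_L$ does not depend on $p$. Taking $p=p_L$ shows that it equals $\varepsilon_L^2$. ∎

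**Proof of Lemma 3.1.** If $\sigma(v)=0$, then $J(v)=\{\tau(v)\}$ and (3.1) holds with $f=v$. Otherwise, we shift and scale $B$ so that $J(v)=[-1,1]$. Then $\tau(v)=0$ and $\|Bv\|^2=1/3$. Suppose that some $\xi\in[-1,1]$ is not admissible.

*Step 1: a bordered matrix with eigenvalue ξ.* Identify $V$ with $\mathbb R^d$, and let $T$ be the compression of $B$ to $V$. Since $V$ is almost invariant, the map $f\mapsto Bf-Tf$ has rank at most one. So there is $\rho\in\mathbb R^d$ with

$$
\operatorname{dist}(Bf,V)=\|Bf-Tf\|=|\rho^\top f|,\qquad f\in V .
$$

The point ξ is not an eigenvalue of $T$, since a corresponding eigenvector would satisfy (3.1). Define

$$
u=(T-\xi)^{-1}\rho,\qquad \tilde T=\begin{pmatrix}T&\rho\\ \rho^\top&\xi+\rho^\top u\end{pmatrix},
$$

and regard $V$ as $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. For $f\in V$ and every real $t$,

$$
f^\top\tilde Tf=\langle Bf,f\rangle,\qquad \|(\tilde T-t)f\|=\|(B-t)f\| .
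$$

Thus $J(f)$ can be computed from $\tilde T$.

The vector $z_0=(-u,1)/\sqrt{1+\|u\|^2}$ is an eigenvector of $\tilde T$ for ξ. This eigenvalue is simple, because it is not an eigenvalue of $T$. Complete $z_0$ to an orthonormal eigenbasis $z_0,\dots,z_d$, with eigenvalues $\xi,\xi_1,\dots,\xi_d$. Let $\omega_j$ be the last coordinate of $z_j$, so that $\sum_j\omega_j^2=1$.

If $u\ne0$, take $f=(T-\xi)^{-1}u$. Then $(\tilde T-\xi)f=(u,\|u\|^2)$, and the failure of (3.1) reads $\|u\|^2+\|u\|^4>4\|u\|^4$. Hence $\|u\|^2<1/3$, which also holds if $u=0$. Therefore

$$
\omega_0^2>\tfrac34,\qquad \omega_j^2<\tfrac14\quad(j\ge1). \tag{A.1}
$$

*Step 2: the other eigenvalues are far from $\xi/3$.* Fix $j\ge1$ and let $\psi=\arctan(\omega_j/\omega_0)$. By (A.1), $|\psi|<30^\circ$. The unit vector $f=\cos\psi\,z_j-\sin\psi\,z_0$ has last coordinate zero, so $f\in V$. With $g=\xi_j-\xi\ne0$,

$$
\tau(f)=\xi+g\cos^2\psi,\qquad \sigma(f)=|g\sin\psi\cos\psi| .
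$$

The endpoints of $J(f)$ are consequently

$$
\xi+g\big(\cos^2\psi\pm\sqrt3\sin\psi\cos\psi\big)=\xi+g\big(\tfrac12+\cos(2\psi\mp60^\circ)\big).
$$

Since $|2\psi\mp60^\circ|<120^\circ$, both coefficients of $g$ lie in $(0,3/2]$. So $J(f)$ lies between ξ and $\xi+\frac32g=(3\xi_j-\xi)/2$, and it does not contain ξ. If $|3\xi_j-\xi|\le2$, then $J(f)\subsetneq[-1,1]$, contrary to the hypothesis. We conclude that

$$
|3\xi_j-\xi|>2,\qquad j=1,\dots,d. \tag{A.2}
$$

*Step 3: a contradiction.* Write $v=\sum_jv_jz_j$. The vector $v$ and the last coordinate vector are orthonormal. Bessel's inequality for $z_0$ gives $v_0^2+\omega_0^2\le1$, so $v_0^2<1/4$. Using $\tau(v)=0$ and $\|Bv\|^2=1/3$, and then (A.2), we obtain

$$
\begin{aligned}
3+\xi^2=\|(3\tilde T-\xi)v\|^2
&=4\xi^2v_0^2+\sum_{j\ge1}(3\xi_j-\xi)^2v_j^2\\
&>4\xi^2v_0^2+4(1-v_0^2)\\
&=4-4v_0^2(1-\xi^2)\ \ge\ 3+\xi^2 .
\end{aligned}
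$$

This is impossible. ∎

**Proof of Theorem 3.2.** Let $v_1$ minimize σ over the unit sphere of $V_1$. For $j\ge2$, let $v_j$ minimize σ over the unit vectors $f\in V_j$ with $J(f)\subset J(v_{j-1})$. This set is compact and contains $v_{j-1}$.

Each $v_j$ satisfies the hypothesis of Lemma 3.1 in $V_j$, and $J(v_1)\supset\dots\supset J(v_L)$. Any $\xi\in J(v_L)$ is therefore admissible for every $V_j$.

For sharpness, let $B=\operatorname{diag}(1,\dots,n)$, with coordinate vectors $e_i$, and set

$$
U_m=\operatorname{span}\{e_1+\dots+e_m,\ e_{m+1},\dots,e_n\}.
$$

These subspaces are almost invariant, and $U_n\subset\dots\subset U_1=\mathbb R^n$. Suppose that ξ is admissible for all of them, with a constant $C$ in place of 2. Admissibility for $U_1$ forces $\xi=m$ for some $m\in\{1,\dots,n\}$.

The unit vector along $e_1+\dots+e_m$ has $\tau=(m+1)/2$ and $\sigma^2=(m^2-1)/12$. Adding components along $e_{m+1},\dots,e_n$ increases the left side of (3.1) and does not change the right side. Admissibility for $U_m$, when $m\ge2$, and for $U_n$ thus gives, respectively,

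$$
C^2\ge1+3\,\frac{m-1}{m+1},\qquad C^2\ge1+3\,\frac{(n+1-2m)^2}{n^2-1}.
$$

Use the first inequality if $m>\sqrt n$ and the second otherwise. Letting $n\to\infty$ yields $C\ge2$. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.2 with $B$ the given matrix and $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. Admissibility for $V_n$ makes ξ an eigenvalue. Let $y$ be a corresponding eigenvector.

For $j<n$, take $f\in V_j$ satisfying (3.1), and let $g=(B-\xi)f\in V_{j+1}$. Then $g\ne0$ because $B$ is unreduced, and $g\perp y$. By (3.1), $g_1^2+\dots+g_j^2\le3g_{j+1}^2$, so $g_{j+1}\ne0$. The claim follows from $g_{j+1}y_{j+1}=-\sum_{i\le j}g_iy_i$ and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.4.** We work in $L^2(\nu_L)$, which has dimension $L$. Let $B$ be multiplication by $1/\lambda$, and let

$$
V_\ell=\operatorname{span}\{\lambda,\dots,\lambda^\ell\},\qquad \ell=1,\dots,L .
$$

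Since $V_\ell+BV_\ell=V_\ell+\operatorname{span}\{1\}$, these nested subspaces are almost invariant. Let ξ be given by Theorem 3.2. The subspace $V_L$ is the whole space, so ξ is an eigenvalue of $B$. Thus $\theta=1/\xi$ is a root of $p_L$, and (3.2) holds for $\ell=L$.

Let $\ell<L$, and let $f=\lambda q(\lambda)\in V_\ell$ be a nonzero vector satisfying (3.1), with $\deg q<\ell$. Then

$$
g=(B-\xi)f=(1-\lambda/\theta)\,q(\lambda)
$$

is a nonzero polynomial of degree less than $L$, so $\|g\|>0$. Since $g-g(0)\in V_\ell$, Lemma 2.1 gives

$$
\operatorname{dist}(g,V_\ell)^2=g(0)^2\operatorname{dist}(1,V_\ell)^2=g(0)^2(\varepsilon_\ell^2-\varepsilon_L^2).
$$

By (3.1), $g(0)\ne0$. The polynomial $p=g/g(0)\in\mathbb P_\ell(0)$ vanishes at θ and satisfies $\int p^2d\nu_L\le4(\varepsilon_\ell^2-\varepsilon_L^2)$. Lemma 2.1 and (2.3) now give (3.2).

For (3.3), take $L=N$. Then θ lies in the support of ν. For $\ell\ge N$, the polynomial $p_N$ shows that $\bar\varepsilon_\ell(\theta)=0$. ∎

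**Proof of Corollary 3.5.** If $\mathbb E\nu=0$, any θ works. Otherwise, apply Theorem 3.4 to the measure $\mathbb E\nu$, with $L$ equal to the size of its support. This gives θ and, for each $\ell$, a deterministic $\tilde p\in\mathbb P_\ell(0)$ with $\tilde p(\theta)=0$ and

$$
\mathbb E\int\tilde p^2\,d\nu\le4\min_{p\in\mathbb P_\ell(0)}\mathbb E\int p^2\,d\nu .
$$

For every $b$, (2.2) gives $\hat\varepsilon_\ell(\theta)^2\le\int\tilde p^2d\nu$. ∎

**Proof of Proposition 4.1.** In $L^2(\nu)$, the minimizer $p_j$ is orthogonal to $V_j=\operatorname{span}\{\lambda,\dots,\lambda^j\}$. The polynomial $p_{j-1}-p_j$ belongs to $V_j$ and has degree $j$. It is orthogonal to $V_{j-1}$ and has squared norm $\Delta_j>0$. Hence the polynomials $q_j=(p_{j-1}-p_j)/\sqrt{\Delta_j}$, $j\le\ell$, form an orthonormal basis of $V_\ell$.

Write $p=p_\ell+\sum_j\beta_jq_j$. Then $\int p^2d\nu=\varepsilon_\ell^2+\|\beta\|^2$. For a prescribed value $y=p(\theta)$, the least $\|\beta\|^2$ is $(y-p_\ell(\theta))^2/K_\ell(\theta)$. Here $K_\ell(\theta)\ge q_1(\theta)^2>0$.

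Taking $y=0$ gives the second formula. Adding $wy^2$ and minimizing over $y$ gives the first. ∎

**Proof of Theorem 4.2.** Norms are taken in $L^2(\nu_L)$. By Lemma 2.1, $p_\ell$ also minimizes this norm over $\mathbb P_\ell(0)$. It is therefore orthogonal to λ, and $\|p_\ell\|^2=\varepsilon_\ell^2-\varepsilon_L^2$.

The polynomial $p_\ell(\lambda)-p_\ell(\theta)\lambda/\theta$ belongs to $\mathbb P_\ell(0)$ and vanishes at θ. Thus

$$
\hat\varepsilon_\ell(\theta)^2\le\varepsilon_\ell^2+\frac{p_\ell(\theta)^2}{\theta^2}\,\|\lambda\|^2 .
$$

The probability of $t_j$ is $\gamma_jt_j/\|\lambda\|^2$. The last term therefore has expectation $\sum_j(\gamma_j/t_j)\,p_\ell(t_j)^2=\varepsilon_\ell^2-\varepsilon_L^2$. ∎

For the remaining proofs, we record an interpolation formula. Let $Y$ consist of $\ell+1$ distinct positive points with positive weights $\zeta_y$, and let $\mathcal L_y(0)=\prod_{y'\ne y}(1-y/y')^{-1}$. A polynomial of degree at most $\ell$ lies in $\mathbb P_\ell(0)$ exactly when $\sum_y\mathcal L_y(0)p(y)=1$. By the Cauchy–Schwarz inequality and its equality case,

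$$
\min_{p\in\mathbb P_\ell(0)}\sum_{y\in Y}\zeta_y\,p(y)^2=\Big(\sum_{y\in Y}\frac{\mathcal L_y(0)^2}{\zeta_y}\Big)^{-1}. \tag{A.3}
$$

Requiring $p$ to vanish at one point of $Y$ removes the corresponding term from the sum on the right.

**Proof of Theorem 5.1.** *Part 1.* For $j=1,\dots,m$, let $\pi_j$ attain $\mathcal E_k(c^j)$, and set $\pi=\bigcup_j\pi_j$. Given $1\le\ell\le c^m$, choose $j$ with $c^{j-1}\le\ell\le c^j$. The deflated error does not increase when the index set or the iteration count grows. Hence

$$
\varepsilon_{c\ell}[\pi]\le\varepsilon_{c^j}[\pi_j]=\mathcal E_k(c^j)\le\mathcal E_k(\ell).
$$

Now take θ from (3.3).

*Part 2.* Define $\ell_0=1$ and $\ell_{j+1}=c\ell_j+(m+1)k$. Since $c-1\ge(m+1)k$, we have $\ell_m\le2c^m$. Set $n=\ell_{m+1}$, and define the disjoint sets

$$
G_j=\{\ell_{j+1}-k+1,\dots,\ell_{j+1}\},\qquad j=0,\dots,m .
$$

Fix $\mu\in(0,1)$ with $2nC^2\mu<1$. Let $\zeta_i=\mu^j$ for $i\in G_j$, and let $\zeta_i=\mu^{m+1}$ for all other $i$. Take $A=\operatorname{diag}(\lambda_i)$ with $\lambda_i=R^{-i}$ and $R>1$. Take $x_0=0$ and $b_i=\sqrt{\lambda_i\zeta_i}$.

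For the budget $\ell_j$, select $\pi=G_j$ and use $p(\lambda)=\prod_{i\le\ell_j}(1-\lambda/\lambda_i)$. Every remaining index $i>\ell_j$ has $\zeta_i\le\mu^{j+1}$ and $0<p(\lambda_i)\le1$. Therefore

$$
\mathcal E_k(\ell_j)^2\le n\mu^{j+1}. \tag{A.4}
$$

Now let $\operatorname{rank}D\le mk$. Some index $i$, in some $G_j$, has $d_i=0$. At least $\ell_{j+1}-k-mk=c\ell_j$ smaller indices also correspond to zero entries of $D$. Let $Y$ consist of $\lambda_i$ and the eigenvalues of $c\ell_j$ such indices. By (2.1), the squared PCG error at iteration $c\ell_j$ is at least the quantity (A.3).

As $R\to\infty$, $\mathcal L_y(0)$ tends to 1 for the smallest point $y=\lambda_i$, and to 0 for the other points. So (A.3) tends to $\mu^j$. There are finitely many possible index sets, so one value of $R$ makes (A.3) at least $\mu^j/2$ for all of them. By (A.4) and the choice of μ, this exceeds $C^2\mathcal E_k(\ell_j)^2$. ∎

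**Proof of Table 1 and Proposition 6.1.** For the measure (6.1), direct calculation gives

$$
\varepsilon_1^2=\frac{ah^2}{1+ah^2},\qquad \bar\varepsilon_1(1)^2=ah^2,\qquad \bar\varepsilon_1(1\pm h)^2=\frac{(1+a)h^2}{(1\pm h)^2}.
$$

This yields the column $\ell=1$. For $\ell=2$, multiply the three terms of the sum in (A.3) by $h^4$. They tend to $1/(2a)$, $1/(1-a)$ and $1/(2a)$, which yields the column $\ell=2$.

*Part 1.* Take $a=1/\varphi$, so that $1+1/a=1/(1-a)=\varphi^2$. For small $h$, each of the three support points θ has $\bar\varepsilon_\ell(\theta)>C\varepsilon_\ell$ for some $\ell\le2$. Add one selected eigenvector with weight $w$. By Proposition 4.1, the same inequalities hold for $\hat\varepsilon_\ell(\theta)$ when $w$ is large. For every other θ, we have $\hat\varepsilon_3(\theta)>0=\varepsilon_3$, because a nonzero cubic cannot have four roots.

*Part 2.* Take $\nu=\delta_1+\frac14\delta_2$ and $w>0$. Since $\varepsilon_2=0$, the bound at $\ell=2$ forces $\theta\in\{1,2\}$ almost surely. We have $\varepsilon_1^2=1/8$ and $\bar\varepsilon_1(1)^2=\bar\varepsilon_1(2)^2=1/4$. By Proposition 4.1, the bound at $\ell=1$ fails for large $w$. ∎

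## Appendix B. Preconditioners built from arbitrary subspaces

Let $Z\in\mathbb R^{n\times k}$ have full column rank, and let $M$ be any SPD first-level preconditioner. Set

$$
Q=Z(Z^\top AZ)^{-1}Z^\top,\qquad P=I-QA,\qquad H_\theta=PMP^\top+\theta Q .
$$

This is the limited-memory, or balancing, preconditioner [9, 12] with its coarse correction scaled by θ.

**Proposition B.1.** *Theorems 3.4 and 4.2 and Proposition 4.1 hold for PCG with $H_\theta$, with $\varepsilon_\ell$ the error of deflated PCG for the pair $(Z,M)$. The unselected eigenvalues are replaced by the nonzero eigenvalues of $G=PMAP$.*

**Proof.** The matrix $P$ is an $A$-orthogonal projector, and $P^\top A=AP$. Hence $H_\theta A=G+\theta(I-P)$. Since $AG=P^\top AMAP$, the operator $G$ is $A$-self-adjoint and positive definite on the range of $P$.

Let $e=x^*-x_0$, let ν be the spectral measure of $Pe$ for $G$ in the $A$-inner product, and let $w=\|(I-P)e\|_A^2$. Then

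$$
\|p(H_\theta A)e\|_A^2=w\,p(\theta)^2+\int p^2\,d\nu ,
$$

so the PCG error is $\hat\varepsilon_\ell(\theta)$ in (2.2).

Deflated PCG minimizes the energy error over $x_0+\operatorname{range}Z+\operatorname{span}\{Ge,\dots,G^\ell e\}$ [15]. Its error is therefore $\varepsilon_\ell$. The proofs of the three statements use only (2.2). ∎
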